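# Exact Moment Alignment with Invertible Feature Maps: Linear Distortion and a Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment of two distributions by one invertible feature map is studied. Such a map never makes different distributions equal. It is proven that, for Lipschitz densities on a cube of dimension $m\ge2$, it can nevertheless make their Central Moment Discrepancy of any finite order $k$ exactly zero. With one more feature than inputs, the least bi-Lipschitz distortion that achieves this is $\Theta(k)$, and no number of further features saves more than a logarithmic factor. With as many features as inputs, the cost depends on the boundary of the cube. It is still $\Theta(k)$ if $m\ge3$ and the density difference changes sign there. In all other generic cases it is at least of order $k^2/\log^2k$ and at most polynomial in $k$.

## 1. Introduction

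*Domain adaptation* transfers a predictor from a source distribution to a target distribution. The target error is controlled by the source error, the disagreement of the labeling functions and a distance between the distributions [3]. Many methods therefore learn features under which the two distributions look alike.

Zellinger et al. [1, 2] measure this similarity by the Central Moment Discrepancy (CMD), which compares the first $k$ central moments of the features. To carry the error bound from the inputs to the features, they assume an *invertible* feature map [1, Section 3.2].

These two choices pull in opposite directions. An invertible map preserves the total variation distance, so it cannot align all moments of two different bounded distributions. The CMD, however, involves only finitely many. We therefore ask:

> Can an invertible feature map make the CMD of order $k$ vanish, and how strongly must it distort the inputs to do so?

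For $m\ge2$ inputs and $n\ge m$ features, our contributions are the following:

- Exact alignment is always possible, with distortion polynomial in $k$.
- For $n>m$, the optimal distortion is $\Theta(k)$. This is the main result.
- For $n=m$, we determine which generic pairs of densities allow linear distortion. The others need distortion at least $ck^2/\log^2k$.
- Among nonexpanding maps into the unit cube that contract distances by at most a factor $\lambda$, the least CMD of infinite order is $e^{-\Theta(\lambda)}$ when $n>m$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives lower bounds, Section 5 upper bounds and Section 6 their consequences. The proofs are collected in Section 7, and Section 8 lists what remains open.

## 2. Related Work

Three lines of research touch the question.

The first concerns invertibility in representation learning. Johansson et al. [4] quantify the error caused by non-invertible features, and Zhao et al. [5] show that invariant features can force a large joint error. Cornish et al. [6] show that the bi-Lipschitz constant of a normalizing flow must blow up when supports differ topologically. Dupont et al. [7] remove topological obstructions by adding dimensions. A normalizing flow sends one distribution to another, whereas here the *same* map acts on both.

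The second asks what finitely many moments determine. On a bounded interval, $k$ equal moments imply Wasserstein distance $O(1/k)$ [8]. See [10] for a recent treatment of this resolution scale under distribution shift, and [9] for learning bounds under moment alignment. The first bound in Proposition 1 is this standard argument, and we claim no novelty for it. Polynomials resolve the finer scale $1/k^2$ near the end of an interval, which underlies Bernstein's lower bound for equal-weight quadrature [11]. Theorem 1 combines that effect with a topological argument.

The third is the mixing of a signed density by a flow, and it is the closest to our upper bounds. Yao and Zlatoš [12] mix any bounded mean-zero density to a prescribed scale. Under suitable Sobolev constraints, they even make its means on dyadic squares vanish. Alberti et al. [13] mix particular densities exponentially fast by Lipschitz flows. Such results make moments small. We are not aware of an earlier distortion bound for making them exactly zero. By Theorem 1, this can cost much more than the scale $1/k$ suggests.

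## 3. Problem Description of Invertible Moment Alignment

Let $\mathcal X=[0,1]^m$ with $m\ge2$, and let $\mathcal D_S\ne\mathcal D_T$ be distributions on $\mathcal X$ with Lipschitz densities. We write
$$\sigma=\mathcal D_S-\mathcal D_T=f\,dx .$$
A *feature map* of width $n\ge m$ is a bi-Lipschitz embedding $h:\mathcal X\to\mathbb R^n$. Its *distortion* is
$$\operatorname{dis}(h)=\operatorname{Lip}(h)\operatorname{Lip}(h^{-1}),$$
where $h^{-1}$ is defined on $h(\mathcal X)$. Image measures are denoted by $h_\#$.

Let $c_1(\mathcal D)$ be the mean of $\mathcal D$, and for $j\ge2$ let $c_j(\mathcal D)$ be the vector of all central moments of order $j$, including the mixed ones. With the weights that [1] recommends for the unit cube, the CMD is
$$\mathrm{cmd}_k(\mathcal D,\mathcal D')=\sum_{j=1}^k\|c_j(\mathcal D)-c_j(\mathcal D')\|_2 .\tag{1}$$
We call $h$ *$k$-aligning* if $\mathrm{cmd}_k(h_\#\mathcal D_S,h_\#\mathcal D_T)=0$. By the binomial theorem, this is equivalent to
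$$\int p\circ h\;d\sigma=0\quad\text{for all polynomials $p$ of degree at most $k$.}\tag{2}$$
Our object of study is
$$\Lambda_{k,n}=\inf\{\operatorname{dis}(h)\;:\;h:\mathcal X\to\mathbb R^n\text{ is $k$-aligning}\}.$$

Neither Eq. (2) nor the distortion changes when $h$ is followed by a similarity. Hence $\Lambda_{k,n}$ is the same if the features must lie in $[0,1]^n$. Throughout, $k\ge2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $m$, $n$ and $f$.

The case $m=n=1$ shows that finiteness of $\Lambda_{k,n}$ is not automatic. There $h$ is monotone. If $f$ changes sign $s$ times, then some polynomial $p$ of degree $s$ makes $(p\circ h)f$ nonnegative and not identically zero. So no $k$-aligning map exists for $k\ge s$.

## 4. Lower Bounds on the Distortion

An aligning map must bring regions where $f>0$ close to regions where $f<0$. This gives a first bound (see Section 7.2).

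**Proposition 1 (Linear Lower Bound).** *We have $\Lambda_{k,n}\ge ck$. Moreover, $\Lambda_{k,n}\ge c'k/\log k$ with $c'>0$ independent of $n$.*

### 4.1. The Problem of One-Signed Boundaries

For $n=m$ there is a stronger obstruction. The outermost points of $h(\mathcal X)$ come from $\partial\mathcal X$, and both signs of $f$ must occur within depth about $1/k^2$ of them. This is expensive if $f$ has only one sign on $\partial\mathcal X$. In the plane it is expensive even if both signs occur, because two boundary arcs cannot take turns at being outermost.

**Theorem 1 (Quadratic Barrier).** *Let $Z$ be the zero set of $f$ on $\partial\mathcal X$. Suppose that*

*(a) $Z$ is empty, or*

*(b) $m=2$, $Z$ is finite and nonempty, and $|f(x)|\ge c\operatorname{dist}(x,Z)$ on $\partial\mathcal X$.*

*Then $\Lambda_{k,m}\ge ck^2/\log^2k$.*

The proof is in Section 7.3.

## 5. Feature Maps for Exact Alignment

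The main result shows that one additional feature always removes the barrier.

**Theorem 2 (Alignment with Linear Distortion).** *Suppose that*

*(a) $n\ge m+1$, or*

*(b) $n=m\ge3$ and $f$ takes both signs on $\partial\mathcal X$.*

*Then $ck\le\Lambda_{k,n}\le Ck$.*

The construction in Section 7.4 takes place on a torus of side length proportional to $k$. Most of $\mathcal X$ is placed in a core of bounded size. The remaining $2n$ pieces are stretched into tubes, one positive and one negative along each coordinate circle. The two tubes of a pair exchange places periodically, so that their low Fourier coefficients cancel. Mass is then slid along the positive tubes to cancel the low Fourier coefficients of the core. Finally, a trigonometric map carries the configuration into $\mathbb R^n$.

The construction uses regularity only near one point where $f>0$ and one where $f<0$. Elsewhere the distributions may be arbitrary and may even have atoms.

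In the cases not covered by Theorem 2, alignment is still possible (see Section 7.5).

**Theorem 3 (Alignment without Additional Features).** *There is an exponent $\alpha$, depending only on $m$, such that $\Lambda_{k,m}\le Ck^{\alpha}$.*

## 6. Consequences for the Central Moment Discrepancy

For $n=m$, the hypothesis of Theorem 1 or of Theorem 2(b) holds on an open dense set of mean-zero functions $f\in C^1(\mathcal X)$. To obtain density, add a small multiple of a mean-zero function that equals $1$ on $\partial\mathcal X$. For $m=2$, Sard's theorem allows this multiple to be chosen so that the boundary zeros are simple and avoid the corners. We call the functions in this set *generic*. Theorems 1 and 2 give the following.

**Corollary 1 (Classification).** *For generic $f$, we have $\Lambda_{k,n}=O(k)$ if and only if either $n>m$, or $m\ge3$ and $f$ changes sign on $\partial\mathcal X$.*

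For $k=\infty$, the CMD is a metric [2], so it cannot vanish under an invertible map. Let $\mathcal H_\lambda$ be the set of maps $h:\mathcal X\to[0,1]^n$ with
$$|x-x'|/\lambda\le|h(x)-h(x')|\le|x-x'| .$$

**Corollary 2 (Infinite Order).** *Under the hypotheses of Theorem 2, for all large $\lambda$,*
$$e^{-C\lambda}\le\inf_{h\in\mathcal H_\lambda}\mathrm{cmd}_\infty(h_\#\mathcal D_S,h_\#\mathcal D_T)\le e^{-c\lambda}.$$

The proof is in Section 7.6. By comparison, maps in $\mathcal H_\lambda$ reduce the Wasserstein distance by at most the factor $\lambda$ and leave the total variation distance unchanged.

Most experiments in [1] use only marginal moments. Our upper bounds also hold for that version of the CMD, while the lower bounds are stated for the full version in Eq. (1).

## 7. Proof details

### 7.1. Auxiliary Results

**Lemma 1.** *Let $h$ be $k$-aligning, let $u$ be a polynomial of degree at most $2$ with $0\le u\le1$ on $h(\mathcal X)$, and let $0<\delta\le1$. Suppose that $f$ does not change sign on $\{u\circ h<\delta\}$, and that $|\sigma|(\{u\circ h\le\delta/2\})\ge a\delta^b$ with $a,b>0$. Then $\delta\le C(\log k/k)^2$, where $C$ depends only on $a,b$.*

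*Proof.* We may assume $k\ge4$. Let $d=\lfloor k/4\rfloor$ and $p=T_d(1+2\delta-2u)^2$, where $T_d$ is the Chebyshev polynomial. Then $p\ge0$ and $\deg p\le k$. Where $\delta\le u\le1$ we have $p\le1$. Where $u\le\delta/2$ we have
$$p\ge\tfrac14(1+\sqrt\delta)^{2d}\ge4^{d\sqrt\delta-1}.$$
Eq. (2) gives $a\delta^b4^{d\sqrt\delta-1}\le|\sigma|(\mathcal X)\le2$. So either $\delta<k^{-2}$ or $d\sqrt\delta\le C\log k$. ∎

The next lemma contains the classical rearrangement devices of Knothe and Moser [14, 15].

**Lemma 2.** *Let $R\subset\mathbb R^d$ be a closed box.*

*(i) Let $g,\tilde g$ be positive Lipschitz functions on $R$ with equal integrals over each full segment parallel to $e_j$. Then a bi-Lipschitz bijection of $R$ sends $g\,dx$ to $\tilde g\,dx$. It fixes the endpoints of all these segments, and it fixes pointwise every segment on which $g=\tilde g$. Its distortion is polynomially bounded in the Lipschitz norms and reciprocal minima of $g,\tilde g$.*

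*(ii) Let $b$ be Lipschitz on $R$, vanish on $\partial R$ and have integral zero. Then $b=\sum_jb_j$, where $b_j$ vanishes on $\partial R$ and has integral zero over each full segment parallel to $e_j$. The maps $b\mapsto b_j$ are bounded in the supremum, Lipschitz and $C^1$ norms.*

*Proof.* (i) Replace $x_j$ by the integral of $g$ along the segment up to $x$. This map is bi-Lipschitz with bounds of the stated kind. The corresponding map for $\tilde g$ has the same image. Compose the first with the inverse of the second.

(ii) Let $\theta_i$ be a smooth bump of integral one inside the $i$-th side of $R$. Put
$$M_jb=\theta_1(x_1)\cdots\theta_j(x_j)\int b\,dx_1\cdots dx_j .$$
Then $M_0b=b$ and $M_db=0$. Take $b_j=M_{j-1}b-M_jb$. ∎

**Flattening.** Choose points $x_\pm$ with $\pm f(x_\pm)>0$. Take them in open faces of $\mathcal X$ for Theorem 2(b), and in the interior otherwise. For the upper bounds we may assume, with a constant $f_0>0$, that
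$$f=\pm f_0\quad\text{near }x_\pm .\tag{3}$$

Indeed, let $R\subset\mathcal X$ be a small box that is a neighborhood of $x_+$ in $\mathcal X$ and on which $f\ge f_0$. In the boundary case, let $e_j$ be normal to the face containing $x_+$. Let $\zeta$ be a cutoff that equals $1$ near $x_+$ and vanishes near the faces of $R$ not containing $x_+$. Apply Lemma 2(i) to $g=f$ and
$$\tilde g=(1-\zeta)f+\zeta f_0+\theta_j(x_j)\int\zeta\,(f-f_0)\,dx_j .$$
The resulting map extends to $\mathcal X$ by the identity. Treat $x_-$ in the same way. These two fixed maps change $\Lambda_{k,n}$ by a bounded factor.

### 7.2. Proof of Proposition 1

Let $W>0$ be the $1$-Wasserstein distance between $\mathcal D_S$ and $\mathcal D_T$. Choose a $1$-Lipschitz function $\phi$ with $|\phi|\le\sqrt m$ and $\int\phi\,d\sigma=W$.

Suppose that $h(\mathcal X)\subset[0,1]^n$ and $\operatorname{Lip}(h^{-1})\le\lambda$. Extend $\phi\circ h^{-1}$ to a $\lambda$-Lipschitz function on $[0,1]^n$ that is bounded by $\sqrt m$. By Jackson's theorem [16], a $\lambda$-Lipschitz function on this cube is uniformly within $C_n\lambda/d$ of a polynomial $p$ of degree at most $d$. Hence
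$$\int p\circ h\,d\sigma\ge W-2C_n\lambda/d .\tag{4}$$

Now let $h$ be $k$-aligning with distortion $\Lambda$. Scale it so that $\operatorname{Lip}(h)=1/\sqrt m$. Its image then has diameter at most $1$, and after a translation we may take $\lambda=\sqrt m\Lambda$. Eqs. (2) and (4) with $d=k$ give $\Lambda\ge ck$.

For the second bound, take a ball $B(x_0,r)\subset\mathcal X$ on which $f\ge c$. Put $u(z)=|z-h(x_0)|^2$ and $\delta=(r/\lambda)^2$. Then
$$B\big(x_0,\sqrt{\delta/2}\big)\subset\{u\circ h\le\delta/2\}\subset\{u\circ h<\delta\}\subset B(x_0,r).$$
Lemma 1 applies with $b=m/2$ and with $a$ independent of $n$. It gives $\Lambda\ge c'k/\log k$. ∎

### 7.3. Proof of Theorem 1

Let $h$ be $k$-aligning, scaled so that $h(\mathcal X)$ has diameter $1$. Put $\ell=\operatorname{Lip}(h)$, $\ell'=\operatorname{Lip}(h^{-1})$ and $\Lambda=\ell\ell'$. Then $1/\sqrt m\le\ell\le\Lambda$. By invariance of domain, $\partial h(\mathcal X)\subset h(\partial\mathcal X)$.

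Let $\delta=c_1/\Lambda$ with a small constant $c_1$. We will find a polynomial $u$ of degree at most $2$ such that:

- on $h(\mathcal X)$, it is $C$-Lipschitz, takes values in $[0,1]$ and has a zero;
- on $\{u\circ h<\delta\}$, the function $f$ has one sign and $|f|\ge c/\ell$.

This suffices. The set $\{u\circ h\le\delta/2\}$ then contains a relative ball of $\mathcal X$ of radius $c\delta/\ell$. Its $|\sigma|$-measure is therefore at least $c\delta^{2m+1}$, and Lemma 1 gives the theorem.

**Case (a).** Since $\partial\mathcal X$ is connected, $f$ has one sign and $|f|\ge c$ on a fixed neighborhood of $\partial\mathcal X$. Take $u(z)=\max_{\mathcal X}h_m-z_m$. If $u(h(x))<\delta$, then moving upward from $h(x)$ by less than $\delta$ reaches $\partial h(\mathcal X)$. Hence $\operatorname{dist}(x,\partial\mathcal X)\le\ell'\delta\le\sqrt m\,c_1$, as required.

**Case (b).** After an isometry, $h(\mathcal X)$ contains $(0,0)$ and $(1,0)$. It then lies in $[0,1]\times[-1,1]$ and projects onto $[0,1]$. Let $z^*(t)\in h(\partial\mathcal X)$ be its highest point with first coordinate $t$.

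The set $\partial\mathcal X\setminus Z$ consists of $J=|Z|$ arcs. Say that $t$ *sees* an arc if $h^{-1}(z^*(t))$ belongs to it. Four points $t_1<t_2<t_3<t_4$ cannot see two different arcs alternately. Otherwise, join $z^*(t_1)$ to $z^*(t_3)$ along the image of one arc, join $z^*(t_2)$ to $z^*(t_4)$ along the image of the other, and extend all four ends vertically to the line $z_2=2$. This gives disjoint paths in a half-plane with interlacing endpoints on its boundary, contrary to the Jordan curve theorem.

Divide $[0,1]$ into $M=J^2+3J+1$ equal open intervals. Any two given arcs are both seen from at most two of these intervals, since three would produce an alternation. At most $3J$ intervals are at distance less than $1/M$ from the projection of $h(Z)$. Thus some interval $I$ sees only one arc and is at distance at least $1/M$ from that projection.

Let $t_0$ be the midpoint of $I$, and put
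$$\phi(z)=z_2-64M^2(z_1-t_0)^2,\qquad\phi^*=\max_{h(\mathcal X)}\phi\ge-1,\qquad u=\frac{\phi^*-\phi}{64M^2+2}.$$
Suppose that $z=h(x)$ and $u(z)<\delta$. For small $c_1$ we get $64M^2(z_1-t_0)^2<3$, so $z_1\in I$. Also $|z-z^*(z_1)|\le C\delta$, because $\phi(z^*(z_1))\le\phi^*$.

The point $x^*=h^{-1}(z^*(z_1))$ lies on the arc seen from $I$, at distance at least $1/(M\ell)$ from $Z$. So $f(x^*)$ has a fixed sign and $|f(x^*)|\ge c/\ell$. Finally,
$$|f(x)-f(x^*)|\le C\ell'\delta=Cc_1/\ell .$$
For small $c_1$, this gives the required sign and lower bound at $x$. ∎

### 7.4. Proof of Theorem 2

The lower bound is Proposition 1. For the upper bound in case (a), it suffices to treat $n=m+1$. In both cases $n\ge3$, and we assume Eq. (3).

Let $\Omega\subset\mathbb R^{n-1}$ be the unit sphere in case (a) and the closed unit ball in case (b). It has dimension $m-1$. Let $d\omega$ be its uniform probability measure. We write $(t,y)_j$ for the point with $j$-th coordinate $t$ and remaining coordinates $y\in\mathbb R^{n-1}$.

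**Step 1: Two periodic tubes.** There is $\eta\in(0,1/50)$ such that, for every $r_0\in(0,\eta/4)$, there are smooth $1$-periodic functions $a(t)\in\mathbb R^{n-1}$ and $r(t)>0$ with the properties below. Here
$$y_+(t,\omega)=a(t)+r(t)\omega,\qquad y_-(t,\omega)=y_+(t+\tfrac12,\omega),$$
and $B_\pm(t)$ is the closed ball that is the convex hull of $y_\pm(t,\Omega)$.

- **(T1)** The balls $B_+(t)$ and $B_-(t)$ are disjoint and lie in $(-\frac1{10},\frac1{10})^{n-1}$.
- **(T2)** For $|t|\le\frac15$, we have $y_\pm(t,\omega)=\pm\frac\eta4e_1+r_0\omega$.
- **(T3)** There is a smooth function $\chi(t,\omega)$, $1$-periodic in $t$ and zero for $|t|\le\frac15$, such that the image under $y_+$ of the measure $\chi\,dt\,d\omega$ on $[0,1]\times\Omega$ agrees with Lebesgue measure on $[-2\eta,2\eta]^{n-1}$.

To construct them, let $\omega_0=e_1$ in case (a) and $\omega_0=0$ in case (b). For $|t-\frac14|\le\frac1{100}$, prescribe
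$$y_+(t,\omega)=(t-\tfrac14)e_1+(\omega-\omega_0)/50,$$
and let $B_-(t)$ be a fixed ball in the cube that is disjoint from all these $B_+(t)$. The map $y_+$ vanishes at $(\frac14,\omega_0)$ and is a submersion there. Complete it to local coordinates. A suitably normalized product of cutoffs in these coordinates, divided by the density of $dt\,d\omega$, gives $\chi$ and determines $\eta$.

The ordered pairs of disjoint closed balls in the open cube form a connected open set of parameters, because $n-1\ge2$. Hence the prescribed motion extends to a smooth path $(B_+(t),B_-(t))$ on $[0,\frac12]$ that equals the pair in (T2) on $[0,\frac15]$ and the reversed pair on $[\frac3{10},\frac12]$. Continue it by $B_\pm(t+\frac12)=B_\mp(t)$.

**Step 2: The core.** Let $Q=[-\eta/2,\eta]^n$. For small $r_0$, we can write $\mathcal X$ as the union of a closed set $\mathcal X_0$ and $2n$ disjoint closed sets $\mathcal X_{j,\pm}$ such that:

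- **(C1)** $\mathcal X_{j,\pm}$ has bi-Lipschitz coordinates $(s,\omega)\in[0,1]\times\Omega$ in which $\sigma=\pm\kappa\,ds\,d\omega$, with a common $\kappa>0$.
- **(C2)** It meets $\mathcal X_0$ in $\{s=0\}\cup\{s=1\}$ in case (a), and in $\{s=0\}$ in case (b).
- **(C3)** There is a bi-Lipschitz embedding $H_0:\mathcal X_0\to[-\eta,\eta]^n$ with $H_0(0,\omega)=(\eta,y_\pm(0,\omega))_j$. In case (a), also $H_0(1,\omega)=(-\eta,y_\pm(0,\omega))_j$. In case (b), $H_0(\mathcal X_0)=Q$.

To see this, choose $n$ points near $x_+$ and $n$ points near $x_-$, on $\partial\mathcal X$ in case (b). By a similarity, identify $\mathcal X$ with a face of $Q$ in case (a) and with $Q$ in case (b). The chosen points now lie in open faces of $Q$.

There is a bi-Lipschitz bijection $\Theta$ of $\partial Q$ that is an isometry near each chosen point and sends the $j$-th point of sign $\pm$ to $(\eta,\pm\frac\eta4e_1)_j$. Indeed, radial projection identifies $\partial Q$ with a round sphere by a bi-Lipschitz map that is a diffeomorphism on each open face. On a sphere of dimension at least two, finitely many orientation-preserving germs of diffeomorphisms, with distinct source points and distinct target points, are realized by one diffeomorphism. This is the disc theorem [17, Chapter 8].

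In case (a), let $\mathcal X_{j,\pm}$ be the preimage under $\Theta$ of the shell with radii $r_0/2$ and $r_0$ around the target point. Let $\omega$ be the direction, and let $s$ be the normalized volume counted from the outer sphere. Put $H_0=\Theta$ outside the outer spheres. On each inner ball, follow $\Theta$ by the dilation with factor $2$ about the target point and the translation by $-2\eta e_j$. The resulting discs are disjoint from each other and from $Q$.

In case (b), extend $\Theta$ radially from the center of $Q$. The extension preserves volume near the chosen points. Near each target point, follow it by
$$(t,y)_j\mapsto\big(t+\zeta(t)\beta(y),\,y\big)_j,\qquad\beta(y)=\min\big\{r_0/2,\ (r_0-|y\mp\tfrac\eta4e_1|)_+\big\}.$$
Here $\zeta$ is Lipschitz and nondecreasing, with $\zeta=0$ for $t\le\eta-r_0$ and $\zeta=1$ for $t\ge\eta-r_0/2$. The image is $Q$ with $2n$ truncated cones attached, and the density on each cone is constant. Let the $\mathcal X_{j,\pm}$ be the preimages of the cones and $\mathcal X_0$ the preimage of $Q$. On a cone, let $\omega$ be the rescaled position in the cross-section, and let $s$ be the normalized volume counted from the base.

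All objects of Steps 1 and 2 are now fixed.

**Step 3: Stretching the tubes.** Let $K\ge1$ and $A\ge4$ be integers and put $L=AK$. In Steps 3–5, constants do not depend on $A$ or $K$. We work on the torus $(\mathbb R/L\mathbb Z)^n$.

The function
$$\psi(t)=\Big(\frac{\sin\pi t}{\pi t}\Big)^2+\Big(\frac{\cos\pi t}{\pi(t+1/2)}\Big)^2$$
has integral $2$ and is comparable to $(1+t^2)^{-1}$. Its Fourier transform, with kernel $e^{-2\pi i\xi t}$, is supported in $[-1,1]$. Define
$$w(t)=\frac1{w_0}\Big(\frac1L+\frac1A\sum_{l\in\mathbb Z}\psi\Big(\frac{t+lL}A\Big)\Big),$$
with $w_0\in[\frac12,3]$ chosen so that $\int_\eta^{L-\eta}w=1$. Then $w$ is an $L$-periodic trigonometric polynomial of degree at most $K$, and $1/(3L)\le w\le C$.

Call a $C^1$ function $\rho$ on $[\eta,L-\eta]\times\Omega$ a *profile* if
$$\int_\eta^{L-\eta}\rho(t,\omega)\,dt=1,\qquad w/2\le\rho\le2w,\qquad|\nabla_\omega\rho|\le w.\tag{5}$$
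Given profiles $\rho_{j,\pm}$, define $H=H_0$ on $\mathcal X_0$, and on $\mathcal X_{j,\pm}$ define
$$H\big(s(t,\omega),\omega\big)=(t,y_\pm(t,\omega))_j,\qquad s(t,\omega)=\int_\eta^t\rho_{j,\pm}(t',\omega)\,dt'.$$
By (T2) and (C3), $H$ is continuous. In the coordinates $(t,\omega)$, the measure $\sigma$ on $\mathcal X_{j,\pm}$ is $\pm\kappa\rho_{j,\pm}\,dt\,d\omega$. We claim that $H$ is injective, with
$$\operatorname{Lip}(H)\le CL,\qquad\operatorname{Lip}(H^{-1})\le C.\tag{6}$$

By Eq. (5), $s(t,\omega)$ is $C$-Lipschitz and $\partial_ts\ge1/(6L)$. So $t$ is a $CL$-Lipschitz function of $(s,\omega)$. Thus $H$ is $CL$-Lipschitz on each piece, and hence on the convex set $\mathcal X$. On a tube, $\omega$ is a $C$-Lipschitz function of $(t,y)$. So $H$ has a $C$-Lipschitz inverse on each piece.

Since $\mathcal X$ is bounded, it remains to consider image points $z,z'$ of different pieces at distance less than a small constant.

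Two different tubes contain no such pair. For equal $j$, this follows from (T1) and periodicity. Suppose that $z$ lies on a tube along $e_j$ and $z'$ on a tube along $e_i$, with $i\ne j$, and take coordinates in $[-L/2,L/2]$. If $|z_j|\ge\frac15$ or $|z'_i|\ge\frac15$, the distance is at least $\frac1{10}$ by (T1). Otherwise $|z_j|\ge\eta$ and $|z'_j|\le\eta/2$ by (T2).

So let $z=(t,y)_j$ lie on a tube and let $z'\in H_0(\mathcal X_0)$. Then $t$ is near $\eta$, or, in case (a) only, near $L-\eta$. By (T2) and (C3), the corresponding end point $z''=(\pm\eta,y)_j$ is the image of a point common to both pieces, and $|z-z''|\le|z-z'|$. Applying the bounds for the two pieces to $z,z''$ and to $z'',z'$ proves the claim.

**Step 4: Reduction to the core.** Write $\mu\simeq\mu'$ if two measures on the torus agree on all characters $\mathrm e_\xi(z)=e^{2\pi i\xi\cdot z/L}$ with $\xi\in\mathbb Z^n$ and $\|\xi\|_\infty\le K$. Every $L$-periodic trigonometric polynomial $T$ of degree less than $L$ satisfies
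$$\sum_{l=0}^{L-1}T(t+l)=\int_0^LT\quad\text{for all }t.\tag{7}$$

Let $\nu_{j,\pm}$ be the image of $\kappa w(t)\,dt\,d\omega$ on the *whole* set $[0,L]\times\Omega$ under $(t,\omega)\mapsto(t,y_\pm(t,\omega))_j$. For fixed $y$, the function $w(t)\mathrm e_\xi((t,y)_j)$ has degree at most $2K<L$. Let $I_\xi(y)$ be its integral over $[0,L]$. By periodicity of $y_\pm$ and Eq. (7),
$$\int\mathrm e_\xi\,d\nu_{j,\pm}=\kappa\int_0^1\!\!\int_\Omega I_\xi(y_\pm(t,\omega))\,d\omega\,dt.$$
The right side does not depend on the sign, since $y_-$ is a time shift of $y_+$. Hence $\nu_{j,+}\simeq\nu_{j,-}$.

The actual tubes omit the range $|t|<\eta$. So if all profiles equal $w$, then $H_\#\sigma\simeq\tau$, where
$$\tau=(H_0)_\#(\sigma|_{\mathcal X_0})-\sum_j(\nu_{j,+}-\nu_{j,-})\big|_{\{|z_j|<\eta\}}.$$
This measure is supported in $[-\eta,\eta]^n$. It has total mass zero and total variation at most $C$.

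Let $q=2n+2$. We claim that, in the sense of distributions,
$$\tau=\sum_{j=1}^n\big(\partial_ju_j+\partial_j^qv\big),\tag{8}$$
where $u_j,v$ are real $C^1$ functions supported in $[-2\eta,2\eta]^n$, with $C^1$ norms at most $C$.

We use a parametrix of the elliptic operator $P=\sum_j\partial_j^q$. Take the inverse Fourier transform of $(1-\zeta(\xi))/\sum_j(2\pi i\xi_j)^q$, where $\zeta$ is an even smooth cutoff equal to $1$ near $0$. This function is $C^1$ because $q>n+1$, and it is smooth away from the origin. Multiply it by a smooth cutoff that equals $1$ near $0$ and is supported in $(-\eta,\eta)^n$. The product $E$ satisfies $PE=\delta_0-E'$, with $E'$ smooth and supported in the same cube. Thus
$$\tau=P(\tau*E)+\tau*E'.$$
Take $v=\tau*E$. The function $\tau*E'$ has integral zero. Split it by Lemma 2(ii), and let $u_j$ be the compactly supported primitive of the $j$-th part in direction $e_j$. This proves Eq. (8).

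**Step 5: Cancelling the core.** Let $\varphi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define the kernel of de la Vallée Poussin type
$$V(t)=\frac1A\sum_{l\in\mathbb Z}\varphi\Big(\frac{t+lL}A\Big).$$
It has degree at most $2K$, and convolution with it preserves frequencies up to $K$. Since the derivatives of $\varphi$ decay faster than $\psi$,
$$|V'(t-t')|+|V^{(q)}(t-t')|\le Cw(t)/A\quad\text{for }|t'|\le1.$$
Put
$$G_j(t,y)=\int\Big(V'(t-t')\,u_j\big((t',y)_j\big)+V^{(q)}(t-t')\,v\big((t',y)_j\big)\Big)\,dt',$$
and regard it as a density at the point $z=(t,y)_j$. It is the $j$-th summand of Eq. (8), convolved with $V$ in the $j$-th variable. Therefore
$$\sum_jG_j\,dz\simeq\tau,\qquad|G_j|+|\nabla_yG_j|\le Cw(t)/A.\tag{9}$$
Moreover, $G_j$ vanishes unless $y\in[-2\eta,2\eta]^{n-1}$. As a function of $t$, it has degree at most $2K$ and mean zero.

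Now choose
$$\rho_{j,-}=w,\qquad\rho_{j,+}(t,\omega)=w(t)-\kappa^{-1}\chi(t,\omega)\,G_j\big(t,y_+(t,\omega)\big).$$
The correction vanishes for $|t|\le\frac15$. For each $\omega$, its integral over $[0,L]$ is zero, by periodicity of $\chi$ and $y_+$ and by Eq. (7). Together with Eq. (9), this shows that Eq. (5) holds once $A$ exceeds a constant independent of $K$.

Let $\gamma_j$ be the image of $\chi\,G_j(t,y_+)\,dt\,d\omega$ on the positive tube. Then $H_\#\sigma\simeq\tau-\sum_j\gamma_j$. For fixed $y$, the function $G_j(t,y)\mathrm e_\xi((t,y)_j)$ has degree at most $3K<L$. Let $J_\xi(y)$ be its integral over $[0,L]$. Eq. (7) and (T3) give
$$\int\mathrm e_\xi\,d\gamma_j=\int_0^1\!\!\int_\Omega\chi\,J_\xi(y_+)\,d\omega\,dt=\int J_\xi(y)\,dy=\int\mathrm e_\xi\,G_j\,dz.$$
By Eq. (9), we conclude that
$$H_\#\sigma\simeq0.\tag{10}$$

**Step 6: From the torus to $\mathbb R^n$.** Let $\Gamma$ be the union of the coordinate circles of $(\mathbb R/\mathbb Z)^n$. We construct a trigonometric polynomial map $\Phi:(\mathbb R/\mathbb Z)^n\to\mathbb R^n$ that is bi-Lipschitz on a neighborhood of $\Gamma$.

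With indices modulo $n\ge3$, consider the half-planes
$$\Pi_j=\{te_j+s(e_{j+1}-e_{j+2}):t\in\mathbb R,\ s\ge0\}.$$
They meet pairwise only at $0$. Indeed, let a point lie in $\Pi_i$ and $\Pi_j$ with $i\ne j$. If it has at most one nonzero coordinate, then $s=0$ in both representations and the point is $0$. Otherwise $s>0$ in both, and comparing signs of coordinates gives $j+1=i=j+2$, which is impossible.

In $\Pi_j$, choose a smooth regular simple closed curve $\Gamma_j(t)$ of period $1$ with $\Gamma_j(t)=te_j$ near $t=0$. Let $R_j(t)$ be the rotation in the plane of $\Pi_j$ that takes $e_j$ to the unit tangent. Near the $j$-th circle, put
$$\Phi_0\big((t,y)_j\big)=\Gamma_j(t)+R_j(t)\,(0,y)_j.$$
These definitions agree near the origin, where each is the identity. The map $\Phi_0$ is injective on $\Gamma$ and has invertible differential there. So it is bi-Lipschitz on a compact neighborhood of $\Gamma$. Extend it smoothly from that neighborhood to the torus, and let $\Phi$ be a sufficiently close $C^1$ approximation by trigonometric polynomials.

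Let $D$ bound the degree of $\Phi$ in each variable. Take $K=Dk$ and $h=\Phi(H/L)$. The image of $H/L$ lies within distance $C/A$ of $\Gamma$. For a large fixed $A$, Eq. (6) therefore gives $\operatorname{dis}(h)\le CL\le C'k$. If $\deg p\le k$, then $p\circ\Phi$ has degree at most $K$ in each variable. So Eq. (10) implies Eq. (2). ∎

### 7.5. Proof of Theorem 3

Use Eq. (3) and apply a similarity to the inputs. We may then assume that $\mathcal X\subset[-R,R]^m$ and that, with a new constant $f_0$, we have $f=\pm f_0$ on the cubes
$$Q_+=[0,1]^m,\qquad Q_-=Q_++R_0e_m,\qquad R_0\ge3.$$
Let $N\ge k$ be a large integer and put $\varepsilon=N^{-2}$.

**Step 1: Approximate alignment.** Let $S$ contract each $Q_\pm$ about its center by the factor $\varepsilon$. Let it be the identity outside the concentric cubes of side $1+\varepsilon$, and interpolate linearly along rays in between.

Put $v=(R+1)(1,\dots,1,0)$. Choose a $1/\varepsilon$-Lipschitz function $\beta:\mathbb R^m\to[0,1]$ that is constant along lines parallel to $v$, vanishes on $S(Q_\pm)$, and equals $1$ at distance more than $C\varepsilon$ from the two such lines through the centers. Define
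$$F_1=S^{-1}\circ\big(x\mapsto x-\beta(x)v\big)\circ S.$$
This map fixes $Q_\pm$ pointwise, and $F_1(\mathcal X)$ is bounded independently of $N$. On the rest of $\mathcal X$, outside a set of volume $O(\varepsilon+\varepsilon^{m-1})=O(\varepsilon)$, it equals $x-v$. There the first $m-1$ coordinates of $F_1(x)$ are negative.

Let $F_2$ multiply the last coordinate by $\varepsilon$. On each other coordinate, let it act by the continuous function that is the identity on $[0,1]$ and has slope $\varepsilon$ elsewhere. Let
$$F_3(x)=x+\operatorname{dist}(Nx_1,2\mathbb Z)\,e_m,\qquad F=F_3\circ F_2\circ F_1.$$
The distortion of $F$ is polynomial in $N$, and $F(\mathcal X)$ lies in $U=[-C\varepsilon,1+C\varepsilon]^m$. Write $\|p\|$ for the $C^1(U)$ norm. We claim that
$$\Big|\int p\circ F\,d\sigma\Big|\le C\|p\|/N.\tag{11}$$

The function $p\circ F_3$ is $CN\|p\|$-Lipschitz on the thin box containing $F_2F_1(\mathcal X)$. The sets $F_2(Q_+)$ and $F_2(Q_-)$ differ by a translation of size $O(\varepsilon)$, so their contributions cancel up to $CN\varepsilon\|p\|$. The remaining part of $\sigma$ has total mass zero. Apart from a portion of total variation $O(\varepsilon)$, it is sent by $F_2F_1$ to within $O(\varepsilon)$ of the origin. It therefore also contributes at most $CN\varepsilon\|p\|$. This proves Eq. (11).

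**Step 2: Exact correction.** Put $\vartheta(x)=\prod_ix_i(1-x_i)$. On polynomials of degree at most $k$, consider the form
$$\langle p,\tilde p\rangle=\int_{Q_+}\big((p\tilde p)\circ F\big)\,\vartheta\,dx.$$
On $Q_+$ we have $F(x)=(x_1,\dots,x_{m-1},\varepsilon x_m+\operatorname{dist}(Nx_1,2\mathbb Z))$. The distance term runs linearly through $[0,1]$ on each interval $[i/N,(i+1)/N]$. Hence
$$\langle p,p\rangle=\frac16\int_{[0,1]^m}p(y)^2\prod_{i<m}y_i(1-y_i)\,dy+O(\|p\|^2/N).$$

Let $M=\max_{[0,1]^m}|p|$. Markov's inequality [16] gives $|\partial_ip|\le2k^2M$ on the unit cube. So $|p|\ge M/2$ on a subcube of side $ck^{-2}$, and the last integral is at least $ck^{-4m}M^2$. By Chebyshev's growth bound, passing from the unit cube to $U$ increases the maximum of a polynomial of degree at most $k$ by at most $T_k(1+C\varepsilon)^m$. This factor is bounded because $\varepsilon\le k^{-2}$. Thus $\|p\|\le Ck^2M$.

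Take $N=C_1k^{4m+4}$ with a large integer $C_1$. Then
$$\langle p,p\rangle\ge ck^{-4m-4}\|p\|^2.$$
So there is a polynomial $p_0$ of degree at most $k$ such that
$$\langle p_0,p\rangle=-\int p\circ F\,d\sigma\quad\text{whenever }\deg p\le k.$$
Taking $p=p_0$ and using Eq. (11) gives $\|p_0\|\le C/C_1$.

The function $b=\vartheta\cdot(p_0\circ F)$ vanishes on $\partial Q_+$, is $CN$-Lipschitz and satisfies $|b|\le C/C_1$. Taking $p=1$ shows that it has integral zero. Split it by Lemma 2(ii). For large $C_1$, all densities $f_0+b_1+\dots+b_j$ are at least $f_0/2$.

Applying Lemma 2(i) $m$ times gives a bijection $F_0$ of $Q_+$ that fixes the boundary and sends $f_0\,dx$ to $(f_0+b)\,dx$. Extend it by the identity. Then $h=F\circ F_0$ satisfies
$$\int p\circ h\,d\sigma=\int p\circ F\,d\sigma+\langle p_0,p\rangle=0.$$
Its distortion is bounded by a polynomial in $N$ whose degree depends only on $m$. ∎

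### 7.6. Proof of Corollary 2

For the upper bound, let $k=\lfloor c\lambda\rfloor$ and take the map of Theorem 2. Scale it to Lipschitz constant $1/(4\sqrt m)$ and translate it into $[0,1]^n$. For small $c$, it belongs to $\mathcal H_\lambda$. Its image has diameter at most $\frac14$, so every central moment of order $j$ has modulus at most $4^{-j}$. The terms with $j\le k$ vanish, and hence
$$\mathrm{cmd}_\infty\le2\sum_{j>k}(j+1)^n4^{-j}\le C2^{-k}.$$

For the lower bound, let $h\in\mathcal H_\lambda$ and use Eq. (4) with $d=\lceil4C_n\lambda/W\rceil$. This gives a polynomial $p$ of degree at most $d$ with $|p|\le C$ on $[0,1]^n$ and $\int p\circ h\,d\sigma\ge W/2$. Expanding $p$ in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^d$. By the binomial theorem, corresponding raw moments of order at most $d$ differ by at most $2^d(d+1)\,\mathrm{cmd}_\infty$. Therefore $W/2\le C^d\,\mathrm{cmd}_\infty$. ∎

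## 8. Conclusion

In two or more dimensions, invertibility is compatible with exact moment alignment of every finite order. With one additional feature, the optimal distortion grows linearly in the order. Without it, linear growth is generically possible exactly when the dimension is at least three and the density difference changes sign on the boundary. A vanishing CMD can thus coexist with features that distinguish the two domains as well as the inputs do.

Three questions remain open. In the barrier cases, we have not determined the exponent, which lies between $2$ and the $\alpha$ of Theorem 3. The constants in our upper bounds are not explicit, so the results describe growth in $k$ and give no numerical estimate at an order such as $k=5$. Finally, our feature maps are general Lipschitz maps, as the invertible model of [1] allows, and we have not bounded the size of a network that achieves the same distortion.
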